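\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{axiom}{Axiom}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{On the Impossibility of Beating Majority Voting\\ with Convex Inference in Human Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Responses collected from a crowd are commonly aggregated by minimizing a sum of per-response losses over the unknown answers and the unknown abilities of the workers. Shah and Zhou showed that the loss cannot be convex if it obeys two axioms, one of which asks for an exact model of a spammer. They also showed that convex losses appear once this axiom is dropped. We prove an impossibility theorem that needs neither axiom: on any complete and noisy matrix of responses, every convex objective of this form essentially counts votes. Under the Dawid--Skene model with a weak crowd, the smallest error of any convex objective is asymptotically that of majority voting, even if the objective is chosen with knowledge of the true answers. When $m$ of $k$ workers are perfect and the rest are spammers, convex inference is no better than guessing for $m\ll\sqrt k$, and it has a sharp threshold for exact recovery at $m=\sqrt{k\log k}$. The non-convex likelihood, in contrast, has error $O(1/m)$. Finally, we show that the two axioms rule out convexity under every continuous change of variables, and that a global form of them makes inference NP-hard.
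\end{abstract}

\section{Introduction}

The workers on a crowdsourcing platform differ widely in quality, and many answer at random. Majority voting ignores these differences. Following \citet{dawid1979}, most methods therefore estimate the answers and the abilities together, by minimizing an objective function in both. The gain can be large. If a fraction $q$ of the workers is reliable and the others are spammers, majority voting needs on the order of $1/q^2$ responses per question, while on the order of $1/q$ suffice \citep{karger2014}; see also \citet{gao2016}.

The objective functions in common use are not convex. \citet{shah2014} explained this by proving that no convex function satisfies two natural axioms. To our knowledge their theorem has not been strengthened since. It leaves two routes open. The first is to give up the axiom that models spammers. Shah and Zhou constructed a convex objective along this route, and suggested that reasonable convex models might be found there. Their theorem says nothing about how accurate such a model could be. The second route is to keep the axioms and to seek convexity in other variables, which they discuss only informally.

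Our main result concerns the first route. We allow an arbitrary convex loss, with abilities of any dimension and with no axioms. We show that on noisy data almost all workers receive almost the same weight, and that the few exceptions can overturn only a negligible part of the vote. The statement is deterministic, and the order of its error term cannot be improved in general. From it we obtain the exact asymptotic error of the best convex objective, and the exact threshold at which convex inference can recover every answer. For the second route, we extend the theorem of Shah and Zhou to all continuous changes of variables, and prove NP-hardness for a class of objectives that includes the standard ones.

Limitations of convexity are known in neighbouring problems. \citet{guo2007} showed that convex relaxations of latent variable training are trivial when they retain a dependence on the hidden values. Their argument averages over relabellings of those values. Our objectives have no such invariance for fixed data, and their solutions are not trivial. \citet{long2008} showed that label noise defeats all convex potential boosters. \citet{compton2026} proved a square-root barrier for exact recovery by convex M-estimators in planted linear regression. The losses in these last two works have no parameter fitted to each source of data. Such parameters are what could allow a crowdsourcing objective to reweight its workers, and controlling them is our main task.

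\section{Problem Setting}

There are $k$ workers and $d$ binary questions. We code the two options as $\pm1$, write $x^*\in\{\pm1\}^d$ for the true answers, and write $Y_{ij}\in\{\pm1\}$ for the response of worker $i$ to question $j$. Except in Section~\ref{sec:spam}, every worker answers every question.

An inference procedure returns a soft answer $x_j\in[-1,1]$ to each question, where $x_j=0$ means that it is undecided.\footnote{\citet{shah2014} use the interval $[0,1]$. The change of scale is affine and does not affect convexity.} Its error is
\[
\err(x)=\frac1d\sum_{j=1}^d\frac{1-x_j^*\sgn(x_j)}2,\qquad \sgn(0)=0,
\]
so that an undecided question counts as half a mistake. We write $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$.

The \emph{margin} of question $j$ is $\sigma_j=\frac1k\sum_iY_{ij}$, and majority voting returns $\sgn(\sigma_j)$. We measure the noise in $Y$ by two numbers:
\[
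\delta=\max_j|\sigma_j|,\qquad
\eta=\frac1{kd}\ \max_{\alpha\in[-1,1]^k,\ \beta\in[-1,1]^d}\alpha^TY\beta .
\]
A small $\delta$ says that no vote is lopsided. A small $\eta$ says that, for every answer key, most workers agree with the key about half the time. Both can be small while a minority of the workers is perfect, which is the situation in which estimating abilities matters most.

For statistical statements we use the one-coin Dawid--Skene model. The vector $x^*$ is uniformly random. Given $x^*$, the responses are independent, and $Y_{ij}=x_j^*$ with probability $(1+\theta_i)/2$, where $\theta_i\in[0,1]$. The \emph{spammer--hammer model} is the case in which $m$ workers (hammers) have $\theta_i=1$ and the others (spammers) have $\theta_i=0$.

\section{Objective Functions and Axioms}

Abilities lie in a non-empty convex set $W\subseteq\R^D$, where $D$ is arbitrary. A \emph{loss} is a function $\ell:[-1,1]\times W\to\R$, whose first argument measures the agreement between a response and a soft answer. Inference minimizes
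\begin{equation}\label{eq:objective}
L(x,w;Y)=\sum_{i,j}\ell(Y_{ij}x_j,\,w_i)\qquad\text{over }x\in[-1,1]^d,\ w\in W^k .
\end{equation}
This is the rule by which \citet{shah2014} extend their convex loss from one response to many. We call the objective \emph{convex} if $\ell$ is jointly convex. No smoothness or monotonicity is assumed. A common convex penalty on each ability, and a common even convex penalty on each answer, can be absorbed into $\ell$.

The standard non-convex example is the Dawid--Skene negative log-likelihood. Up to an additive constant, it has the extended-valued loss
\begin{equation}\label{eq:ds}
\ell_{\rm DS}(z,w)=-\frac{1+z}2\log_2(1+w)-\frac{1-z}2\log_2(1-w),\qquad w\in[0,1],
\end{equation}
with $0\log 0=0$.

For $W=[0,W_{\max}]$, the axioms of \citet{shah2014} read as follows in our coordinates.

\begin{axiom}[Abilities are distinguished]\label{ax:1}
For some $\epsilon>0$ and all $w\in(0,\epsilon)$, the difference $\ell(z,w)-\ell(z,0)$ is positive when $z\in(-1,-1+\epsilon)$ and negative when $z\in(1-\epsilon,1)$.
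\end{axiom}

\begin{axiom}[Spammers are modelled]\label{ax:2}
The function $\ell(\cdot,0)$ is constant.
\end{axiom}

Their theorem states that no convex $\ell$ satisfies both. We use neither axiom before Section~\ref{sec:spam}. We only set aside objectives that express no preference at all, such as a constant. An objective is \emph{vacuous on $Y$} if every vector in $\{\pm1\}^d$ equals $\sgn(x)$ for some minimizer $(x,w)$.

\section{Impossibility of Beating Majority Voting}

Let $(x,w)$ minimize a convex objective. Call $v_i$ a \emph{voting weight} of worker $i$ if $-v_i$ is a subgradient of $\ell(\cdot,w_i)$ at $0$. Comparing $x_j$ with $0$ gives $x_j\sum_iv_iY_{ij}\ge0$, so the answers follow a weighted vote. Axiom~\ref{ax:2} would give a spammer the weight zero. Our main theorem shows that convexity prevents even a small reduction in the weights of the spammers from having much effect.

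\begin{theorem}\label{thm:main}
Let $C=4000$. Consider any $Y\in\{\pm1\}^{k\times d}$ and any convex objective that is not vacuous on $Y$. Let $(x,w)$ be a minimizer with $x\ne0$. Then there is a number $p\neq0$, with sign $s$, for which the following hold.
\begin{enumerate}
\item[(a)] All but at most $C\eta k$ workers have a voting weight within $C\delta|p|$ of $p$.
\item[(b)] The questions decided against the vote have small total margin:
\[
\frac1d\sum_{j:\ s\sigma_jx_j<0}|\sigma_j|\ \le\ C\delta\eta .
\]
\item[(c)] Let $u_j=1$ if $x_j>0$ and $u_j=-1$ otherwise, and let $\nu$ be the fraction of questions with $x_j\ne0$. There is a threshold $\tau\ge0$ such that
\[
\frac1d\sum_{j:\ u_j(s\sigma_j-\tau)<0}|s\sigma_j-\tau|\ \le\ \frac{C\delta\eta}{\nu}.
\]
\end{enumerate}
\end{theorem}

The sign $s$ is needed because a loss may reward disagreement, in which case it follows the minority. Part (c) shows that the margins also determine, approximately, which questions are left undecided.

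For an arbitrary vector $x$, the left side of (b) is at most $\min\{\delta,\eta\}$. Convexity replaces this minimum by the product. In a weak crowd with $d=k$, a typical margin, $\delta$ and $\eta$ are all of order $k^{-1/2}$ up to logarithms, so the product is negligible next to a typical margin. The product is the correct order in general.

\begin{proposition}\label{prop:tight}
There are matrices $Y$ with $\delta,\eta>0$ arbitrarily small, and convex objectives with a unique optimal $x$, for which the left side of Theorem~\ref{thm:main}(b) is at least $\delta\eta/30$ for both choices of $s$.
\end{proposition}

The proof of Theorem~\ref{thm:main} builds on the insight of Shah and Zhou that one flat slice $\ell(\cdot,0)$ constrains the whole of a convex loss. We derive such a slice instead of assuming it. After a suitable linear function of $z$ is removed from $\ell$, optimality on noisy data forces the remainder to be nearly flat at some ability. This limits the effect of the remainder on all the workers. The linear function that was removed is the objective of majority voting.

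We now turn to accuracy. Let $\err_{\rm cvx}$ be the smallest value of $\err(x)$ over all minimizers of all convex objectives that are not vacuous on $Y$. This minimum is taken after the data are drawn, so the loss may depend on $k$, $d$, the abilities, the responses and the true answers. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{thm:error}
In the Dawid--Skene model, let $k,d\to\infty$ with $\log d=o(k)$ and $k^{-1/2}\sum_i\theta_i\to\lambda\in[0,\infty)$. Then $\err_{\rm cvx}\to\Phi(-\lambda)$ in probability. The error of majority voting has the same limit.
\end{theorem}

Thus convex inference depends on the abilities only through their sum. It gains nothing when that sum is concentrated in a few perfect workers. If $o(\sqrt k)$ workers are perfect and the rest are spammers, it is asymptotically no better than tossing a coin.

\begin{theorem}\label{thm:threshold}
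In the spammer--hammer model, let $k\to\infty$ with $d\ge k$ and $\log d=k^{o(1)}$, and put $q=m/k$. Each of the following holds with probability tending to one.
\begin{enumerate}
\item[(a)] If $m\le(1-\epsilon)\sqrt{k\log k}$ for a fixed $\epsilon\in(0,1)$, then $\err_{\rm cvx}>0$.
\item[(b)] If $m\ge\sqrt{k\log k}$, then $\err_{\rm cvx}=0$. Indeed, $x^*$ is the only optimal $x$ for the convex loss
\begin{equation}\label{eq:good}
\ell(z,w)=-z+\frac q8\big(d\,(w-z)_+-w\big),\qquad W=[-1,1].
\end{equation}
\item[(c)] If $m\ge1$, every minimizer for the non-convex loss \eqref{eq:ds} has $\err(x)\le K/m$, where $K$ is an absolute constant.
\end{enumerate}
\end{theorem}

Guarantees of the kind in (c) are well known \citep{karger2014,gao2013}, and we include it only for comparison. For $1\ll m\ll\sqrt k$, the likelihood labels almost every question correctly, while every non-vacuous convex objective has error at least $1/2-o(1)$.

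\section{Some Examples of Convex Objectives}

\begin{example}[The spammer-free objective of Shah and Zhou]
Up to a constant, their convex loss is $\ell(z,w)=-z/2-w+2(w-z)_+$ on $W=[0,1]$. Theorem~\ref{thm:error} applies to it, and to every other convex loss that might replace it. The loss \eqref{eq:good} has the same shape, with different coefficients and a larger range of abilities. Their construction, suitably retuned, therefore attains the optimal convex threshold for exact recovery.
\end{example}

\begin{example}[Jointly estimated noise levels]
The loss $\ell(z,w)=(1-z)^2/w+w$ on $W=[w_0,\infty)$, with $w_0>0$, is jointly convex. It fits a noise level to each worker and gives the worker the voting weight $2/w_i$. The available weights range from $2/w_0$ down to nearly zero, so the loss appears able to discard spammers. Theorem~\ref{thm:main}(a) shows that, on noisy data, a minimizer with $x\neq 0$ gives almost all workers almost the same weight.
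\end{example}

\section{If Modelling Spammers}\label{sec:spam}

We now keep the axioms, with $W=[0,W_{\max}]$, and ask whether convexity can be recovered in other variables. The following observation reduces to the theorem of \citet{shah2014} when $T$ and $g$ are identity maps.

\begin{theorem}\label{thm:reparam}
Let $\ell$ satisfy Axioms~\ref{ax:1} and~\ref{ax:2}. Let $T$ be a continuous map from a convex subset of a Euclidean space onto $[-1,1]\times W$, and let $g:\R\to\R$ be strictly increasing. Then $g\circ\ell\circ T$ is not convex.
\end{theorem}

Axiom~\ref{ax:1} concerns only abilities near zero. A global version of it excludes every efficient method of minimization, convex or not. Here $Y$ may have missing entries, which are omitted from \eqref{eq:objective}.

\begin{theorem}\label{thm:hard}
Let $\ell:[-1,1]\times W\to\R\cup\{+\infty\}$ be lower semicontinuous, with $\ell(\cdot,0)$ equal to a finite constant $\ell_0$. Suppose that
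\begin{enumerate}
\item[(i)] $\ell(z,w)\ge\ell_0$ whenever $z\le0$, with strict inequality when $z=-1$ and $w>0$;
\item[(ii)] $\min\ell<\ell_0$, and the minimum is attained only at points with $z=1$.
\end{enumerate}
Then there is $c>0$ such that, given $Y$ with $n$ responses, it is NP-hard to estimate $\min_{x,w}L(x,w;Y)$ within $cn$.
\end{theorem}

The hypotheses hold for the Dawid--Skene loss \eqref{eq:ds}. They hold for the loss $\log(1+e^{-w})+(1-z)w/2$ of the GLAD model \citep{whitehill2009} with equal question difficulties. They also hold for the loss $-\log\Phi(zw/2)$ of the additive Gaussian noise model. Hardness was known for particular related problems, such as hypercube 2-segmentation \citep{feige2014} and rank-one approximation in the $\ell_1$ norm \citep{gillis2018}. Our reduction uses the standard device of expressing a MAX-CUT edge by minimizing over auxiliary variables, as in the theory of valued constraints \citep{thapper2016}.

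\section{Discussion}

Theorem~\ref{thm:main} replaces the two axioms by a structural assumption, and its scope should be kept in mind. The objective must have the additive form \eqref{eq:objective}, which uses one loss for all workers and treats the two options alike. The response matrix must be complete. We have not proved an analogue for sparse assignments, for asymmetric two-coin losses, or for methods that use features of the questions \citep{kajino2012}. Convex relaxations in lifted variables such as $xx^T$ are also outside its scope. Theorem~\ref{thm:hard} limits efficient relaxations only in the worst case. We have made no attempt to optimize the constant $C$.

Within this scope, the difficulty identified by Shah and Zhou does not depend on how spammers are modelled. It arises as soon as spammers dominate the data. Removing them from the model restores convexity, but the resulting procedure is then essentially majority voting.

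\section*{Appendix: Proofs}

The symbols $\E_i$, $\E_j$ and $\E$ denote uniform averages over workers, questions and pairs. They never refer to randomness in $Y$.

\bigskip
\noindent\textit{Proof of Theorem~\ref{thm:main}:}
We have $\E_j|\sigma_j|\le\min\{\delta,\eta\}$. If $\max\{\delta,\eta\}>1/40$, this is at most $40\delta\eta$, which gives (b), and (c) with $\tau=0$. In that case (a) also holds for any sufficiently large $p$, because $C\eta\ge1$ or $C\delta\ge2$. We therefore assume $\delta,\eta\le1/40$. Write
\[
z_{ij}=Y_{ij}x_j,\qquad \xi_{ij}=Y_{ij}u_j,\qquad \bar\xi_i=\E_j\xi_{ij},\qquad X=\E_j|x_j|>0,\qquad \bar z=\E z_{ij}.
\]
Then $z_{ij}=\xi_{ij}|x_j|$, $|\bar z|\le\delta X$ and $\E_i|\bar\xi_i|\le\eta$.

\step{Step 1: Removing a linear function.}
Extend $\ell$ by $+\infty$ outside its domain. We use the following chain rule \citep[Theorem 23.9]{rockafellar1970}: if $H$ is a proper convex function and the range of a linear map $A$ meets the relative interior of the domain of $H$, then $\partial(H\circ A)(y)=A^T\partial H(Ay)$. Take $H$ to be the sum of $kd$ copies of $\ell$ in separate variables. The condition is met at $x=0$, with all abilities in the relative interior of $W$. Optimality therefore gives subgradients $(-p_{ij},g_{ij})\in\partial\ell(z_{ij},w_i)$ such that
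\begin{equation}\label{eq:kkt}
\E_i\,p_{ij}Y_{ij}=0\ \text{ for every }j,\qquad \E_j\,g_{ij}=0\ \text{ for every }i .
\end{equation}
In particular, $\E\,p_{ij}z_{ij}=0$. Put $p=\E p_{ij}$ and $L^*=\E\,\ell(z_{ij},w_i)$. Averaging the $kd$ subgradient inequalities and using \eqref{eq:kkt} shows that
\[
f(z,\omega):=\ell(z,\omega)-L^*+pz\ \ge\ 0\qquad\text{on }[-1,1]\times W .
\]
Let $f_{ij}=f(z_{ij},w_i)$ and $a_{ij}=p-p_{ij}$. The function $f$ is convex, $(a_{ij},g_{ij})\in\partial f(z_{ij},w_i)$, and
\begin{equation}\label{eq:ident}
\E f_{ij}=\E\,a_{ij}z_{ij}=p\bar z,\qquad \E a_{ij}=0,\qquad \E_i\,\xi_{ij}a_{ij}=p\,u_j\sigma_j .
\end{equation}
Since $\E_jg_{ij}=0$, the subgradient inequalities of a single worker $i$ give
\begin{equation}\label{eq:key}
\E_j\big[f_{ij}+a_{ij}(t_j-z_{ij})\big]\le\E_j f(t_j,\omega)
\qquad\text{for all }t\in[-1,1]^d,\ \omega\in W .
\end{equation}

\step{Step 2: The slopes are nearly equal on average.}
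The numbers $1\pm(\xi_{ij}-\bar\xi_i)/2$ lie in $[0,2]$, and for each worker they average to $1$. Using them as weights on the points $(z_{ij},w_i)$ gives the two barycentres $(\bar z\pm\mu,\bar w)$, where $\bar w=\E_iw_i$ and
\[
\mu=\tfrac12\big(X-\E_i[\bar\xi_i\,\E_jz_{ij}]\big)\ \ge\ \tfrac12(1-\eta)X\ >\ |\bar z| .
\]
Jensen's inequality and $f\ge0$ give
\begin{equation}\label{eq:jensen}
f(\bar z\pm\mu,\bar w)\le2\,\E f_{ij}=2p\bar z .
\end{equation}
If $p=0$, then $f(\cdot,\bar w)$ vanishes near $0$, so $\ell(\cdot,\bar w)=L^*$ there. Every sufficiently small answer vector is then optimal when all abilities equal $\bar w$, and the objective is vacuous. Hence $p\ne0$.

Replacing $Y$ by $-Y$ and $\ell(z,\omega)$ by $\ell(-z,\omega)$ preserves the objective, $\delta$ and $\eta$. It negates $p$, the margins and the voting weights. After doing this if necessary, and rescaling $\ell$, we may assume that $p=s=1$.

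For each $i$, apply \eqref{eq:key} with $\omega=\bar w$ and $t_j=\bar z\pm\mu$, taking the plus sign exactly when $a_{ij}\ge0$. Average over $i$. By \eqref{eq:ident} the left side is $\mu\,\E|a_{ij}|$, and by \eqref{eq:jensen} the right side is at most $2\delta X$. Thus
\begin{equation}\label{eq:avg}
\E|a_{ij}|\le\frac{4\delta}{1-\eta}\le5\delta .
\end{equation}

\step{Step 3: An approximate spammer.}
The bound \eqref{eq:avg} still allows a small group of workers to have a large influence. To control such groups, we find an ability at which $f$ is small over nearly the whole range of the answers.

Let $A_j=\E_i|a_{ij}|$. Number the questions so that $|x_1|\ge\dots\ge|x_d|$, breaking ties in increasing order of $A_j$. Taking $\alpha$ to be a column of $Y$ and $\beta$ the corresponding unit vector shows that $\eta\ge1/d$. Hence $r:=\lceil4\eta d\rceil$ satisfies $r\le5\eta d\le d/8$.

We claim that $A_j\le\delta+2A_{j'}$ whenever $j<j'$. If $|x_j|=|x_{j'}|$, this follows from the numbering. Otherwise $z_{ij}-z_{ij'}$ is non-zero and has the sign $\xi_{ij}$. Monotonicity of the subgradients of $f(\cdot,w_i)$ gives $\xi_{ij}a_{ij}\ge-|a_{ij'}|$, and so $|a_{ij}|\le\xi_{ij}a_{ij}+2|a_{ij'}|$. Averaging over $i$ and using \eqref{eq:ident} proves the claim. Now average the claim over $j'>r$ and use \eqref{eq:avg}:
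\begin{equation}\label{eq:topA}
A_j\le\delta+2\cdot\tfrac87\cdot5\delta\le13\delta\qquad(j\le r).
\end{equation}
The subgradient inequality also gives $f_{ij}\le f_{ij'}+2|x_1||a_{ij}|$ for every $j'$. Averaging over $i$ and $j'$ yields
\begin{equation}\label{eq:topf}
\E_if_{ij}\le\bar z+26\delta|x_1|\le27\delta|x_1|\qquad(j\le r).
\end{equation}

Choose a pair $(i,j)$ uniformly with $i\le k$ and $j\le r$. Under this distribution, the means of $\xi_{i1}$ and $\xi_{ij}$ are at most $\delta$ in absolute value. The mean of $\xi_{i1}\xi_{ij}$ is at most $\eta d/r\le1/4$ in absolute value, by the definition of $\eta$. The event $B=\{\xi_{i1}=1,\ \xi_{ij}=-1\}$ has indicator $(1+\xi_{i1})(1-\xi_{ij})/4$, so its probability is at least $(1-2\delta-\frac14)/4\ge1/6$.

Let $w^+$ be the conditional mean of $w_i$ given $B$. On $B$ we have $z_{i1}=|x_1|$ and $z_{ij}\le-|x_r|$. By \eqref{eq:topf} and $f\ge0$, the conditional means of $f_{i1}$ and $f_{ij}$ are at most $162\delta|x_1|$. Jensen's inequality shows that $f(\cdot,w^+)\le162\delta|x_1|$ at the point $|x_1|$ and at some point that is at most $-|x_r|$. By convexity, this bound holds on $[-|x_r|,|x_1|]$. The event with both signs reversed similarly gives an ability $w^-$ with the same bound on $[-|x_1|,|x_r|]$.

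Put $w^\circ=(w^++w^-)/2$ and $M=(|x_1|+|x_r|)/2>0$. Taking midpoints, we obtain
\begin{equation}\label{eq:flat}
f(\pm M,w^\circ)\le162\delta|x_1|\le324\delta M .
\end{equation}

\step{Step 4: A bound for every worker.}
Define
\[
T_{ij}=\frac{f_{ij}-a_{ij}z_{ij}}M+|a_{ij}|,\qquad
T_i=\frac1d\sum_{j>r}T_{ij},\qquad
e_i=\frac1d\sum_{j\le r}|a_{ij}| .
\]
Apply \eqref{eq:key} with $\omega=w^\circ$ and $t_j=\pm M$, again following the sign of $a_{ij}$. By \eqref{eq:flat}, $\E_jT_{ij}\le324\delta$. For $j\le r$ we have $|z_{ij}|\le2M$, and hence $T_{ij}\ge-|a_{ij}|$. Together with \eqref{eq:topA}, this gives
\begin{equation}\label{eq:worker}
T_i\le324\delta+e_i\ \text{ for every }i,\qquad \E_ie_i\le65\delta\eta .
\end{equation}

For $j>r$ we have $|z_{ij}|\le M$, and the following facts hold.
\begin{enumerate}
\item[(F1)] $T_{ij}\ge0$ and $T_{ij}\ge-\xi_{ij}a_{ij}$.
\item[(F2)] If $b$ is a subgradient of $f(\cdot,w_i)$ at $0$ and $bz_{ij}>0$, then $T_{ij}\ge|b|$.
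\item[(F3)] If $z_{ij}=0$, then $a_{ij}$ is a subgradient of $f(\cdot,w_i)$ at $0$, and $T_{ij}\ge|a_{ij}|$.
\end{enumerate}
Non-negativity and (F3) are immediate. If $\xi_{ij}a_{ij}<0$, then $a_{ij}z_{ij}\le0$ and so $T_{ij}\ge|a_{ij}|$, which completes (F1). For (F2), suppose that $b$ and $z_{ij}$ are positive; the other case is symmetric. Then $a_{ij}\ge b$ and $f_{ij}\ge f(0,w_i)+bz_{ij}\ge bz_{ij}$. Therefore $MT_{ij}=f_{ij}+a_{ij}(M-z_{ij})\ge bM$.

\step{Step 5: The voting weights.}
Let $[\alpha_i,\beta_i]$ be the subdifferential of $f(\cdot,w_i)$ at $0$. It is non-empty and bounded because $0$ is an interior point. Set $\kappa=1$ for parts (a) and (b), and $\kappa=\nu$ for part (c). In each case we declare at most a fraction $2\eta/\kappa$ of the workers to be \emph{bad}. For every other (\emph{good}) worker, we find numbers $b_i$ and $c_i\ge0$ such that
\begin{equation}\label{eq:bc}
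|b_i|\le8T_i/\kappa,\qquad \xi_{ij}a_{ij}\ge\xi_{ij}b_i+u_jc_i .
\end{equation}
The second inequality will hold for all $j$ with $x_j\ne0$ in part (b), and for all $j$ in part (c).

\emph{Parts (a) and (b).} Call $i$ good if $|\bar\xi_i|\le1/2$. Markov's inequality bounds the bad fraction by $2\eta$. Let $c_i=0$, and let $b_i$ be the point of $[\alpha_i,\beta_i]$ nearest to zero. For a good worker, each of the two values of $\xi_{ij}$ occurs on at least $d/4-r\ge d/8$ questions $j>r$. When $\xi_{ij}$ has the sign of $b_i$, either (F2) or (F3) gives $T_{ij}\ge|b_i|$. This proves the first inequality in \eqref{eq:bc}. The second is monotonicity of subgradients.

The number $1-b_i$ is a voting weight of worker $i$. By \eqref{eq:worker}, at most a fraction $65\eta$ of the workers have $e_i>\delta$. Every remaining good worker has $|b_i|\le2600\delta$. This proves (a).

\emph{Part (c).} If $\nu<40\eta$, then (c) holds with $\tau=0$, since its left side is at most $\delta$. So assume $\nu\ge40\eta$, which gives $r\le\nu d/8$. Call $i$ good if $|\E_jY_{ij}\sgn(x_j)|\le\nu/2$. The bad fraction is at most $2\eta/\nu$. A good worker has $z_{ij}>0$ on at least $\nu d/4-r\ge\nu d/8$ questions $j>r$, and the same holds for $z_{ij}<0$. By (F2),
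\[
-8T_i/\nu\le\alpha_i\le\beta_i\le8T_i/\nu .
\]
Let $b_i=(\beta_i+\alpha_i)/2$ and $c_i=(\beta_i-\alpha_i)/2$, so that the first inequality in \eqref{eq:bc} holds. The convex function $t\mapsto f(Y_{ij}t,w_i)$ has right derivative $Y_{ij}b_i+c_i$ at $0$, and has the subgradient $Y_{ij}a_{ij}$ at $x_j$. The subgradient is at least the right derivative if $x_j>0$, and at most the right derivative if $x_j\le0$. Multiplying by $u_j$ gives the second inequality.

\step{Step 6: Summing over the questions.}
Let $\tau=\E_i[c_i\one\{i\text{ good}\}]$, which is zero in part (b). Let $J$ be the set of questions in the sum to be bounded. By \eqref{eq:ident} and \eqref{eq:bc}, the summand for $j\in J$ is
\[
u_j(\tau-\sigma_j)\ \le\ -\E_i\big[\one\{i\text{ good}\}\,b_iY_{ij}u_j\big]-\E_i\big[\one\{i\text{ bad}\}\,\xi_{ij}a_{ij}\big].
\]
Sum over $j\in J$ and divide by $d$.

For the first term, use \eqref{eq:worker} and \eqref{eq:bc} to write $b_i=b_i'+b_i''$, with $|b_i'|\le8\cdot324\delta/\kappa$ and $|b_i''|\le8e_i/\kappa$. By the definition of $\eta$, the numbers $b_i'$ contribute at most $2592\delta\eta/\kappa$. By \eqref{eq:worker}, the numbers $b_i''$ contribute at most $520\delta\eta/\kappa$.

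By (F1) and \eqref{eq:worker}, the second term contributes at most
\[
\E_i\big[\one\{i\text{ bad}\}(T_i+e_i)\big]\le648\delta\eta/\kappa+130\delta\eta .
\]
The total is at most $3890\delta\eta/\kappa$, which proves (b) and (c). \qed

\bigskip
The next three proofs use two preliminary facts. The first is a concentration bound. In the Dawid--Skene model, let $\bar\theta=\E_i\theta_i$. Conditionally on any $x^*$, with probability at least $1-2/d-(2/e)^{k+d}$,
\begin{equation}\label{eq:conc}
\max_j|\sigma_j-\bar\theta x_j^*|\le2\sqrt{\frac{\log d}k},\qquad
\eta\le\bar\theta+\sqrt{\frac2k+\frac2d}.
\end{equation}
This follows from Hoeffding's inequality, with a union bound over the $d$ questions and over the $2^{k+d}$ pairs of sign vectors $(\alpha,\beta)$. The second fact is a criterion for exact recovery.

\begin{lemma}\label{lem:recover}
Suppose that a fraction $q>0$ of the workers answers $+1$ to every question, and let $G=\{j:\sigma_j\ge q/2\}$. Suppose that every other worker answers $-1$ to at least $d/4$ questions in $G$, and that $\E_j(\sigma_j)_-<q^2/8$. Then the all-ones vector is the only optimal $x$ for the loss \eqref{eq:good}.
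\end{lemma}

\begin{proof}
The function $w\mapsto\sum_j(w-z_j)_+-w$ has minimum $-\min_jz_j$, attained at $w=\min_jz_j$. After minimizing over the abilities, the objective divided by $kd$ is therefore
\[
F(x)=-\E_j\sigma_jx_j-\frac q8\,\E_i\min_jY_{ij}x_j .
\]
Write $x=\one-t$ with $t\in[0,2]^d$. Let $t_{\max}=\max_jt_j$ and $t_G=\frac1d\sum_{j\in G}t_j$. We compare $F(x)$ with $F(\one)$.

The first term increases by at least $\frac q2t_G-t_{\max}\E_j(\sigma_j)_-$. For a worker who always answers $+1$, the inner minimum falls by $t_{\max}$. For any other worker it starts at $-1$, and it rises by at most $\min\{t_j:j\in G,\ Y_{ij}=-1\}\le4t_G$. Hence
\[
F(x)-F(\one)\ \ge\ \Big(\frac q2-\frac{4q}8\Big)t_G+\Big(\frac{q^2}8-\E_j(\sigma_j)_-\Big)t_{\max},
\]
which is positive unless $t=0$.
\end{proof}

\noindent\textit{Proof of Proposition~\ref{prop:tight}:}
Fix $q=1/N$ for an integer $N\ge4$, and let $k=d$ be a large multiple of $10N$. Consider the spammer--hammer model with $m=qk$ and $x^*=\one$. By \eqref{eq:conc} and Hoeffding's inequality, there is an outcome in which every margin lies in $[q/2,3q/2]$, $\eta\le3q/2$, and every spammer answers $-1$ at least $d/3$ times.

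Choose $qd/10$ questions, and change the spammers' responses to them so that their margins become $-q$. This is possible because $(1+q)/2\le1-q$. Now $0<\delta\le3q/2$, $0<\eta\le2q$ and $\E_j(\sigma_j)_-=q^2/10$. Each spammer still answers $-1$ to at least $d/4$ of the unchanged questions. By Lemma~\ref{lem:recover}, the only optimal $x$ is $\one$. The left side of Theorem~\ref{thm:main}(b) equals $q^2/10\ge\delta\eta/30$ for $s=1$, and is larger for $s=-1$. \qed

\bigskip
\noindent\textit{Proof of Theorem~\ref{thm:error}:}
By \eqref{eq:conc}, with probability tending to one,
\[
\sqrt k\,\delta\eta=O\Big(\sqrt{\tfrac{\log d}k}+\sqrt{\tfrac{\log d}d}\Big)=o(1).
\]
Let $S_j=\sqrt k\,\sigma_j$. The variables $x_j^*S_j$ are independent, identically distributed and independent of $x^*$. Their mean tends to $\lambda$, and their variance $1-\E_i\theta_i^2$ tends to $1$. By the central limit theorem, their law tends to $N(\lambda,1)$. This limit has a continuous distribution function, so the Dvoretzky--Kiefer--Wolfowitz inequality gives
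\begin{equation}\label{eq:emp}
\sup_{y=\pm1,\ I}\ \Big|\E_j\one\{x_j^*=y,\ S_j\in I\}-\tfrac12\Pr\big(N(y\lambda,1)\in I\big)\Big|\to0
\end{equation}
in probability, where $I$ ranges over all intervals. In particular, the error of majority voting tends to $\Phi(-\lambda)$. Majority voting is a minimizer for $\ell(z,w)=-z$, which is not vacuous unless all margins vanish. This proves the upper bound.

For the lower bound, fix $\gamma>0$. Let $(x,w)$ minimize any non-vacuous convex objective. The terms $o(1)$ below tend to zero in probability and do not depend on the objective or the minimizer. If $\nu<\gamma$, then $\err(x)\ge(1-\gamma)/2\ge\Phi(-\lambda)-\gamma$.

Otherwise apply Theorem~\ref{thm:main}(c), and compare the sets $\{j:x_j>0\}$ and $\{j:sS_j>\sqrt k\tau\}$. By \eqref{eq:emp}, at most a fraction $\gamma+o(1)$ of the questions satisfy $|sS_j-\sqrt k\tau|\le\gamma$. Every other question on which the two sets differ has a summand of at least $\gamma/\sqrt k$ in (c). Such questions form a fraction of at most $C\sqrt k\delta\eta/\gamma^2=o(1)$.

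The total variation distance between $N(\lambda,1)$ and $N(-\lambda,1)$ is $1-2\Phi(-\lambda)$. A second use of \eqref{eq:emp} therefore gives
\[
\big|\E_j\,x_j^*\one\{x_j>0\}\big|\le\tfrac12-\Phi(-\lambda)+\gamma+o(1).
\]
The pair $(-x,w)$ is a minimizer for the loss $\ell(-z,w)$, which is also convex and non-vacuous. So the same bound holds with $x_j<0$ in place of $x_j>0$. Adding the two bounds gives $\err(x)\ge\Phi(-\lambda)-\gamma-o(1)$. Since $\gamma$ was arbitrary, the result follows. \qed

\bigskip
\noindent\textit{Proof of Theorem~\ref{thm:threshold}:}
Negating a column of $Y$ together with $x_j$ and $x_j^*$ preserves the objective and the error. We may therefore take $x^*=\one$. Then $k\sigma_j$ is distributed as $m+R$, where $R$ is a sum of $k-m$ independent uniform signs.

\emph{(a)} By \eqref{eq:conc}, $\delta\eta\le k^{-1+o(1)}$ with probability tending to one. On this event, if $\err_{\rm cvx}=0$, then Theorem~\ref{thm:main}(b) gives
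\begin{equation}\label{eq:small}
\E_j(s\sigma_j)_-\le k^{-1+o(1)}\qquad\text{for some }s=\pm1 .
\end{equation}
The binomial tail satisfies $\Pr(R\ge t\sqrt{k-m})\sim\Phi(-t)$ when $t\to\infty$ and $t=o((k-m)^{1/6})$ \citep[Chapter VII]{feller1968}. Since $m+\sqrt k\le(1-\epsilon+o(1))\sqrt{(k-m)\log k}$, for either sign $s$ we have
\[
\Pr\big(s\sigma_j\le-k^{-1/2}\big)\ \ge\ \Pr\big(R\ge m+\sqrt k\big)\ \ge\ k^{-(1-\epsilon)^2/2-o(1)} .
\]
The number of questions with $s\sigma_j\le-k^{-1/2}$ is binomial, and its mean tends to infinity because $d\ge k$. With probability tending to one, it is at least half its mean for both signs. Then $\E_j(s\sigma_j)_-\ge k^{-1/2-(1-\epsilon)^2/2-o(1)}$ for both signs, which contradicts \eqref{eq:small}.

\emph{(b)} We check the hypotheses of Lemma~\ref{lem:recover}. By Hoeffding's inequality, the expected value of $(\sigma_j)_-$ is at most
\[
\frac1k\int_0^\infty e^{-(m+t)^2/(2k)}\,dt\le\frac{e^{-m^2/(2k)}}m\le\frac1{k\sqrt{\log k}}=o(q^2).
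\]
Also $\Pr(j\notin G)\le e^{-m^2/(8k)}\to0$. By Markov's inequality, with probability tending to one, $\E_j(\sigma_j)_-<q^2/8$ and $|G|\ge11d/12$. Finally, with probability at least $1-ke^{-d/18}$, every spammer answers $-1$ at least $d/3$ times. At least $d/4$ of these answers then lie in $G$.

\emph{(c)} The loss \eqref{eq:ds} is affine in $z$. For fixed $x$, the smallest average loss of worker $i$ is therefore $-H(\bar z_i)$, where $\bar z_i=\E_jY_{ij}x_j$, $H(t)=0$ for $t\le0$, and
\[
H(t)=-\ell_{\rm DS}(t,t)=\frac1{\log2}\sum_{n\ge1}\frac{t^{2n}}{2n(2n-1)}\qquad(0\le t\le1).
\]
Since $H(1)=1$, we have $0\le H(t)\le(t_+)^2$.

The spammers' responses form a matrix of independent uniform signs with $d$ columns and at most $d$ rows. With probability tending to one, its operator norm is at most $\sqrt{Kd}$ for an absolute constant $K$ \citep[Theorem 4.4.5]{vershynin2018}. The sum of $\bar z_i^2$ over the spammers is then at most $K$, for every $x\in[-1,1]^d$.

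Let $x$ be optimal and put $t=\E_jx_j$. Comparison with $x^*$ gives $m(t_+)^2+K\ge m$. If $m>K$, it follows that $t\ge1-K/m$, and so $\err(x)\le1-t\le K/m$. If $m\le K$, the bound is trivial. \qed

\bigskip
\noindent\textit{Proof of Theorem~\ref{thm:reparam}:}
We may take $\epsilon<\min\{1,W_{\max}\}$. By the two axioms, the point $P=(-1+\epsilon/2,0)$ minimizes $\ell$ over its relatively open neighbourhood $(-1,-1+\epsilon)\times[0,\epsilon)$. The axioms also give $\ell(1-\epsilon/2,\epsilon/2)<\ell(P)$. Since $T$ is continuous, any preimage of $P$ is a local minimizer of $g\circ\ell\circ T$. Since $T$ is onto, such a preimage exists and is not a global minimizer. A convex function has no such point. \qed

\bigskip
\noindent\textit{Proof of Theorem~\ref{thm:hard}:}
There is an absolute constant $\gamma>0$ such that it is NP-hard to estimate the maximum cut of a graph with $e$ edges within $3\gamma e$. This follows from the hardness of approximating MAX-CUT within a fixed factor \citep{hastad2001}, because the maximum cut is at least $e/2$.

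We work with the gain $\varphi=\ell_0-\ell$. Let $\Gamma=\max\varphi>0$, and define
\[
h(a)=\max_w\varphi(a,w),\qquad \psi(a,b)=\max_w\,[\varphi(a,w)+\varphi(b,w)],\qquad \Psi(a,b)=\psi(a,-b)+\psi(-a,b).
\]
By compactness, the maxima are attained and all three functions are upper semicontinuous. Taking $w=0$ shows that they are non-negative, and clearly $\Psi\le4\Gamma$. By (i), $h(a)=0$ for $a\le0$, $\psi(-1,-1)=0$ and $\psi(1,-1)<\Gamma$. By (ii), $h(a)=\Gamma$ exactly when $a=1$. Thus, for some $\Delta>0$,
\[
\Psi(1,-1)=\Psi(-1,1)=2\Gamma,\qquad \Psi(1,1)=\Psi(-1,-1)=2\Gamma-\Delta .
\]
Choose $\rho\in(0,1)$ such that $\Psi(a,b)\le\Psi(\sgn a,\sgn b)+\gamma\Delta$ whenever $|a|,|b|\ge1-\rho$. Then choose an integer $N$ with $N(\Gamma-\max_{[0,1-\rho]}h)\ge4\Gamma$. Both choices are possible by upper semicontinuity, and they depend only on $\ell$.

Given a graph without isolated vertices, create one question for each vertex. For each edge, add two workers who answer its two endpoints with $(+1,-1)$ and $(-1,+1)$ respectively. For each endpoint of the edge, add $2N$ further workers who answer only that question, half with $+1$ and half with $-1$. There are $n=(4+4N)e$ responses.

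Suppose that the endpoints of an edge have soft answers $a$ and $b$. After optimizing the abilities, the workers of that edge have total gain
\[
\Psi(a,b)+Nh(|a|)+Nh(|b|).
\]
Round every soft answer to its sign, sending zero to $-1$. If $|a|,|b|\ge1-\rho$, this lowers the gain of the edge by at most $\gamma\Delta$. Otherwise the gain was at most $2N\Gamma$, by the choice of $N$, and rounding does not lower it. For answers in $\{\pm1\}$, the gain of an edge is $2\Gamma-\Delta+2N\Gamma$, plus $\Delta$ if the edge is cut. Hence
\[
0\ \le\ \big(n\ell_0-\min L\big)-(2\Gamma-\Delta+2N\Gamma)\,e-\Delta\cdot\mathrm{MaxCut}\ \le\ \gamma\Delta e .
\]
Take $c=\gamma\Delta/(4+4N)$. An estimate of $\min L$ within $cn$ determines the maximum cut within $2\gamma e$. Replacing the fixed real constants by fixed, sufficiently accurate rational approximations adds at most $\gamma e$. \qed

\end{document}
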